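# A GENERAL ROUNDING TECHNIQUE FOR CUT COVERING PROBLEMS WITH PARALLEL EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of buying edges of a connected undirected graph, with any number of copies of each edge allowed, so that every cut receives a prescribed capacity. We show that any fractional solution $x$ can be rounded in deterministic polynomial time to an integral solution that has at least the capacity of $x$ on *every* cut. The cost is at most $1+\varepsilon$ times that of $x$, plus that of $O(\varepsilon^{-3}\log(2/\varepsilon))$ minimum spanning trees. Hence the cut relaxation has a constant integrality gap for an arbitrary requirement function that is at least 1 on every cut, and the gap tends to 1 as the smallest requirement grows.

For the integer-valued proper functions of Goemans and Williamson, the spanning tree can be replaced by an optimal constrained forest. If all nonzero values of a proper function are at least $k$, we obtain a $\big(1+O((\log(2k)/k)^{1/3})\big)$-approximation algorithm. This improves on Jain's factor of 2 for survivable network design with parallel edges once $k$ exceeds an absolute constant, whatever the costs and the size of the graph. The main tool is a weight bound for greedy spanners that holds in every metric.

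**Key words.** approximation algorithms, survivable network design, proper functions, integrality gap, spanners, sparsification

**AMS subject classifications.** 68W25, 90C27

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph on $n$ vertices with costs $c:E\to\mathbb Q_+$, and let $f:2^V\to\mathbb N$. This paper is about the integer program

$$
(IP)\qquad
\begin{array}{lll}
\text{Min} & c(x)=\sum_{e\in E}c_ex_e\\
\text{subject to:} & x(\delta(S))\ge f(S) & \emptyset\ne S\subset V,\\
& x_e\in\mathbb N & e\in E.
\end{array}
$$

Here $\delta(S)$ is the set of edges leaving $S$. A nonnegative vector that satisfies the cut constraints is said to *cover* $f$. We write $(LP)$ for the linear relaxation, $Z$ for its optimal value, and $M$ for the cost of a minimum spanning tree. Logarithms are binary.

The function $f$ is *proper* if $f(V)=0$, $f(S)=f(V-S)$ for all $S$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. Goemans and Williamson [14], generalizing Agrawal, Klein and Ravi [1], showed that a proper function with values in $\{0,1\}$ is covered by a forest of cost at most $2Z$. For larger values they superimposed forests, following Goemans and Bertsimas [12], and obtained a ratio of $O(\log f_{\max})$ [14, Section 4.2]. Jain [17] reduced this ratio to 2.

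Two questions remain. First, is the factor of 2 paid on every unit of requirement, or only on a bounded number of units? The latter is known when $f$ is constant on all cuts [19, 16], but those proofs depend on the uniformity of $f$. Second, how much structure must $f$ have for $(LP)$ to be a good relaxation at all?

We answer the first question and give a general sufficient condition for the second. Given any $x\ge0$ and $\varepsilon\in(0,1]$, our algorithm finds an integral $z\ge 0$ with

$$
z(\delta(S))\ge x(\delta(S))\ \text{ for all }S,\qquad
c(z)\le(1+\varepsilon)\,c(x)+O(\varepsilon^{-3}\log(2/\varepsilon))\,M .
$$

It never consults $f$. In particular $(LP)$ has a constant integrality gap for every function that is positive on all cuts. For an arbitrary proper function we find a solution of cost at most

$$
(1+\varepsilon)Z+O(\varepsilon^{-3}\log(2/\varepsilon))\,F ,
$$

where $F$ is the minimum cost of a forest that meets every cut with $f(S)>0$. Up to a factor $1+\varepsilon$, the price of integrality is therefore a constant number of constrained forests. Table 1 lists the resulting ratios.

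**Table 1.** *Upper bounds on the ratio between $(IP)$ and $(LP)$ that do not depend on $n$.*

| Requirement function | Earlier | This paper |
|---|---|---|
| arbitrary, at least $k\ge1$ on every cut | none known to us | $1+O((\log(2k)/k)^{1/4})$ |
| proper, nonzero values at least $k$ | 2 [17] | $1+O((\log(2k)/k)^{1/3})$ |
| proper, at least $k$ on every cut | 2 [17] | $1+O((\log(2k)/k)^{1/2})$ |
| equal to $k$ on every cut | $1+O(1/k)$ [16] | not improved |

All our results require parallel copies. The hidden constants are large, and we do not improve the factor of 2 for small $k$.

The algorithm combines two older ideas. Mansour and Peleg [22] routed a fractional solution along a spanner and rounded up. This loses the weight of the spanner, which in a general metric can be far larger than $M$. Gabow, Goemans, Tardos and Williamson [10] rounded up an extreme point, which has only $O(n)$ fractional coordinates. This works well when all costs are equal, but not when the costs span many scales.

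We route along the greedy spanner and move the endpoints of the edges of each scale to a net. We then sparsify each scale until it has $O_\varepsilon(1)$ fractional edges per net point. The main step is Theorem 2.6: in every metric, the net points of all scales, each weighted by its scale, have total weight $O_\varepsilon(M)$. Its proof follows the approach of Chechik and Wulff-Nilsen [7], Borradaile, Le and Wulff-Nilsen [6], and Le and Solomon [20]. They bound the weight of spanners by a potential that starts at $M$ and decreases from scale to scale.

Section 2 describes and analyzes the algorithm. Section 3 applies it to functions that are positive on all cuts and discusses earlier work on these problems. Section 4 treats general proper functions and gives lower bounds. Section 5 lists what remains open.

## 2. The Rounding Algorithm

### 2.1. Description

A vector $y$ *dominates* $x$ if $y(\delta(S))\ge x(\delta(S))$ for all $S$. Moving capacity from an edge to a walk with the same ends yields a dominating vector. We may therefore work in the complete graph on $V$ with shortest-path costs, and replace each edge by a shortest path of $G$ at the end. This changes neither $Z$ nor $M$. We measure progress by

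$$
\varphi(x)=\sum_{e\,:\,x_e\notin\mathbb N}c_e ,
$$

which bounds both the cost of rounding $x$ up and the cost of its fractional part $x-\lfloor x\rfloor$.

Call $f$ *skew-supermodular* if it is symmetric, $f(\emptyset)=0$, and for all $A,B$,

$$
f(A)+f(B)\le\max\{f(A\cap B)+f(A\cup B),\ f(A-B)+f(B-A)\}.
$$

Proper functions are skew-supermodular [13]. The algorithm has two versions, which differ only in one subroutine.

- In the *general version*, $f$ is any real-valued function covered by the input $x$. One may take $f(S)=x(\delta(S))$.
- In the *uncrossing version*, $f$ is an integer-valued skew-supermodular function covered by $x$, and a separation oracle for $(LP)$ is given.

The algorithm consists of several passes, one of which is shown in Figure 1.

> **Input:** A vector $x$ covering $f$, and a parameter $0<\varepsilon\le 1/10$
> **Output:** A vector $x'$ covering $f$
>
> 1. Start with an empty graph $H$ on $V$. Examine the pairs $uv$ by nondecreasing cost, and add $uv$ to $H$ if the current $u$-$v$ distance in $H$ exceeds $(1+\varepsilon)c_{uv}$.
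> 2. Let $T$ be the set of edges that joined two components of $H$ when they were added. For $j\in\mathbb Z$ let $E_j=\{e\in H-T: 2^{j-1}<c_e\le2^j\}$.
> 3. Obtain $y$ by routing $x-\lfloor x\rfloor$ along shortest paths of $H$. Set all $w^j\leftarrow0$.
> 4. For each $j$ with $E_j\ne\emptyset$, in decreasing order:
>    - (a) Let $P_j$ be a maximal set of endpoints of edges of $E_j$ with pairwise distances at least $\varepsilon2^j$. For each endpoint $v$, pick $\sigma(v)\in P_j$ at distance less than $\varepsilon2^j$ from $v$.
>    - (b) For each $e=uv\in E_j$, add $y_e$ to $w^j$ on the edge $\sigma(u)\sigma(v)$. Add $y_e$ to $y$ along shortest paths of $H$ from $u$ to $\sigma(u)$ and from $v$ to $\sigma(v)$. Set $y_e\leftarrow0$.
>    - (c) Sparsify $w^j$ by Lemma 2.3, keeping the other terms of $\lfloor x\rfloor+y+\sum_iw^i$ fixed.
> 5. Return $x'=\lfloor x\rfloor+y+\sum_jw^j$.

**Figure 1.** *One pass of the algorithm.*

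The graph $H$ is the greedy spanner of Althöfer et al. [4]. The edges of $T$ are those chosen by Kruskal's algorithm, so $c(T)=M$. The full algorithm runs a pass with a small parameter, repeats with the parameter doubled for as long as it is at most $1/10$, and finally rounds up.

### 2.2. Analysis

We first show that a pass preserves feasibility and adds little cost. We then bound $\varphi(x')$.

**Observation 2.1.** *Any two vertices $u,v$ are joined in $H$ by a path of cost at most $(1+\varepsilon)c_{uv}$. If $e=uv\in H$, then every $u$-$v$ path in $H-e$ costs more than $(1+\varepsilon)c_e$.*

*Proof.* The first claim is immediate from step 1. For the second, let $C$ be the cycle formed by $e$ and the path, and let $e'$ be the edge of $C$ added last. The rest of $C$ was present at that time, so $c(C)>(2+\varepsilon)c_{e'}\ge(2+\varepsilon)c_e$. ∎

The next lemma is the standard uncrossing argument (see [17]). Given $x$ covering $f$, call $S$ *tight* if $x(\delta(S))=f(S)$. Let $\chi_S$ be the incidence vector of $\delta(S)$ restricted to the support of $x$.

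**Lemma 2.2.** *Let $x$ cover a skew-supermodular function. Every nonnegative combination of vectors $\chi_S$ of tight sets equals such a combination over a laminar family of tight sets. Moreover, the vectors of some laminar family of tight sets span the vectors of all tight sets.*

*Proof.* By symmetry we use only sets that avoid a fixed vertex. Among the representations $\sum\lambda_S\chi_S$ of a given vector with a given value of $\sum\lambda_S$, choose one that minimizes $\sum\lambda_S|S|(n-|S|)$. Suppose that two sets $A,B$ with positive coefficients intersect and are not nested. Let $A',B'$ be the pair $A\cap B,A\cup B$ or the pair $A-B,B-A$, chosen so that $f(A)+f(B)\le f(A')+f(B')$.

We have $\chi_{A'}+\chi_{B'}\le\chi_A+\chi_B$. Since $x$ covers $f$ and $A,B$ are tight, equality holds and $A',B'$ are tight. Shifting weight from $A,B$ to $A',B'$ then strictly lowers the minimized sum, a contradiction.

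The cone generated by all tight sets is thus a finite union of cones generated by laminar families. One of these must have the same dimension as the whole cone. ∎

For the general version we use the following theorem of de Carli Silva, Harvey and Sato [9], which extends that of Batson, Spielman and Srivastava [5]. *Given positive semidefinite $p\times p$ matrices $B_1,\dots,B_m$ with sum $B$, and $0<\varepsilon<1$, one can find in deterministic time polynomial in $m$, $p$ and $1/\varepsilon$ a vector $s\ge0$ with $O(p/\varepsilon^2)$ nonzero entries such that $B\preceq\sum s_iB_i\preceq(1+\varepsilon)B$.*

**Lemma 2.3.** *Let $\bar x,w\ge0$, let $\bar x+w$ cover $f$, and suppose that all edges in the support of $w$ have both ends in $P$. One can find $w'\ge0$, supported within the support of $w$, such that $\bar x+w'$ covers $f$ and $c(w')\le(1+\varepsilon)c(w)$. The number of nonintegral coordinates of $w'$ is $O(|P|/\varepsilon^2)$ in the general version and at most $2|P|$ in the uncrossing version.*

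*Proof.* In the general version, let $L_e$ be the $|P|\times|P|$ Laplacian of the edge $e$. Apply the theorem above to the block diagonal matrices $B_e=w_e\,\mathrm{diag}(L_e,c_e)$, and put $w'_e=s_ew_e$. Evaluating the first block on incidence vectors of vertex sets shows that $w'$ dominates $w$. The second block gives the cost bound.

In the uncrossing version, minimize $c(w')$ subject to $\lfloor w\rfloor\le w'\le\lceil w\rceil$ and to $\bar x+w'$ covering $f$. The vector $w$ is feasible. At an optimal extreme point, the vectors $\chi_S$ of the tight sets, restricted to the nonintegral coordinates of $w'$, have rank equal to the number of these coordinates. By Lemma 2.2 a laminar family attains this rank. The restricted vectors depend only on $S\cap P$, and a laminar family on $P$ has at most $2|P|$ nonempty members. ∎

**Lemma 2.4.** *The output of a pass covers $f$ and satisfies $c(x')\le c(x)+21\varepsilon\,c(x-\lfloor x\rfloor)$. At the end of the pass $y$ is supported on $T$, and every edge in the support of $w^j$ costs at most $2^{j+1}$.*

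*Proof.* Steps 3 and 4(b) move capacity from edges to walks, and step 4(c) preserves the covering property. Hence $\lfloor x\rfloor+y+\sum w^j$ covers $f$ after each step.

The two paths used for $e\in E_j$ in step 4(b) each cost less than $(1+\varepsilon)\varepsilon2^j<2^{j-1}$. They therefore avoid $E_i$ for all $i\ge j$, and so $y$ ends up supported on $T$. Together these paths cost at most $4\varepsilon(1+\varepsilon)c_e$. The edge $\sigma(u)\sigma(v)$ costs at most $c_e+2\varepsilon2^j\le(1+4\varepsilon)c_e\le2^{j+1}$.

Put $X=c(x-\lfloor x\rfloor)$. Let $A$ be the sum of the amounts $c_ey_e$ removed from $y$ in step 4(b) over the whole pass. All of this was placed in $y$ by step 3 or by step 4(b). Thus $A\le(1+\varepsilon)X+4\varepsilon(1+\varepsilon)A$, which gives $A\le2X$. Step 3 increases the cost by at most $\varepsilon X$. Steps 4(b) and 4(c) increase it by at most

$$
\big(4\varepsilon(1+\varepsilon)+(1+\varepsilon)(1+4\varepsilon)-1\big)A\le10\varepsilon A\le20\varepsilon X .\qquad∎
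$$

To bound $\varphi(x')$ we must bound $\sum_j2^j|P_j|$. A packing argument bounds each term by $O(M/\varepsilon)$, but there may be many terms. We will show that each point of $P_j$ allows us to shorten a tree that passes near all the vertices.

Let $H_j$ be the graph with edge set $T\cup\bigcup_{i<j}E_i$. We view it as a continuous space in which an edge $e$ is a segment of length $c_e$. A *skeleton in $H_j$* is a finite tree $\Gamma$, also made of segments, together with a map $\pi:\Gamma\to H_j$ that does not increase distances. Its total length is denoted by $|\Gamma|$ and its metric by $d_\Gamma$. It has *radius $r$* if every vertex of $V$ is within distance $r$ of $\pi(\Gamma)$ in $H_j$.

**Lemma 2.5.** *Let $\ell=2^j$, and let $\Gamma$ be a skeleton in $H_j$ of radius $r=\varepsilon\ell/40$. Then there is a skeleton $\Gamma'$ in $H_{j+1}$ of radius $5\ell$ such that*

$$
|\Gamma'|\le|\Gamma|-\frac{\varepsilon^2\ell\,|P_j|}{1400}.
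$$

*Proof.* We may assume $E_j\ne\emptyset$. We construct three skeletons of radius $5\ell$, and let $\Delta$ be the largest amount by which one of them is shorter than $\Gamma$. We must show that $|P_j|\le1400\Delta/(\varepsilon^2\ell)$.

*The first skeleton: trimming.* Root $\Gamma$ at any point. Let $\Gamma_0$ consist of the root and all points that have a descendant at distance at least $\ell$. This is a subtree, and every point of $\Gamma$ is within distance $\ell$ of it. It is our first skeleton, so the trimmed part $\Gamma-\Gamma_0$ has length at most $\Delta$.

Cut $\Gamma_0$ at its root and its branch points into paths, which we call *arcs*. If $\Gamma_0$ is a single point, we regard it as one arc. We claim that

$$
\text{there are at most }2\Delta/\ell\text{ arcs.}\tag{1}
$$

Below each non-root leaf of $\Gamma_0$ a path of length $\ell$ has been trimmed, and these paths are disjoint. So there are at most $\Delta/\ell$ such leaves, and (1) follows unless $\Gamma_0$ is a point. In that case Observation 2.1, applied to any edge of $E_j$, gives $\Delta\ge|\Gamma|\ge(1+\varepsilon)\ell/2-2r\ge\ell/2$, and (1) holds again.

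For each vertex $v$ choose $\hat v\in\Gamma$ with $\pi(\hat v)$ within distance $r$ of $v$. Let $v^*$ be the point of $\Gamma_0$ nearest to $\hat v$, and let $h(v)=d_\Gamma(\hat v,v^*)\le\ell$. Then $v$ is within distance $r+h(v)$ of $\pi(v^*)$ in $H_j$. Call $v$ *shallow* if $h(v)<\varepsilon\ell/20$. For shallow $u$ and $v$,

$$
2r+h(u)+h(v)\le0.15\,\varepsilon\ell .\tag{2}
$$

*Choosing well-separated points.* The points $\hat p$, $p\in P_j$, have pairwise distances at least $\varepsilon\ell-2r$ in $\Gamma$. For each $p\in P_j$ that is not shallow, take the first $\varepsilon\ell/20$ of the path from $\hat p$ to $p^*$. These pieces are disjoint and have been trimmed. Hence at most $20\Delta/(\varepsilon\ell)$ points of $P_j$ are not shallow. By (2), the points $p^*$ of the shallow $p\in P_j$ have pairwise distances at least $\varepsilon\ell/2$.

The *window* of $p$ is the set of points of $\Gamma_0$ within distance $6\ell$ of $p^*$. Let $Q$ be a maximal set of shallow points of $P_j$ whose windows are pairwise disjoint and contain no end of an arc. Each of these windows is a segment of length $12\ell$ inside an arc.

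By maximality, for every shallow $p\in P_j$ the point $p^*$ lies within $6\ell$ of an end of its arc, or within $12\ell$ of a point $u^*$, $u\in Q$, on the same arc. The first case occurs at most $25/\varepsilon$ times per arc, and the second at most $50/\varepsilon$ times per point of $Q$. With (1) this gives

$$
|P_j|\le\frac{70\Delta}{\varepsilon\ell}+\frac{50|Q|}{\varepsilon}.\tag{3}
$$

For each $p\in Q$ fix an edge $pq\in E_j$. The *link* of $p$ is a new segment joining $p^*$ to $q^*$. We map it onto a walk in $H_{j+1}$ that goes from $\pi(p^*)$ to $p$, along $pq$, and on to $\pi(q^*)$. Its length is at most

$$
c_{pq}+2r+h(p)+h(q)\le2.5\,\ell .
$$

Call $p$ *near* if $q^*$ lies in the window of $p$, and *far* otherwise.

*The second skeleton: near points.* The points $q^*$ belonging to different near points are distinct, so their trimmed paths from $\hat q$ to $q^*$ are disjoint. Hence $q$ fails to be shallow for at most $20\Delta/(\varepsilon\ell)$ near points.

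Now let $p$ be near and $q$ shallow. Since $pq\notin H_j$, Observation 2.1 and (2) give

$$
d_\Gamma(p^*,q^*)\ge(1+\varepsilon)c_{pq}-0.15\,\varepsilon\ell ,
$$

whereas the link has length at most $c_{pq}+0.15\,\varepsilon\ell$. As $c_{pq}>\ell/2$, replacing the segment between $p^*$ and $q^*$ by the link saves at least $\varepsilon\ell/5$. These segments are disjoint and contain no branch point of $\Gamma_0$, so all the replacements can be made at once. The result is our second skeleton. It follows that there are at most $25\Delta/(\varepsilon\ell)$ near points in all.

*The third skeleton: far points.* Let $N$ be the number of far points. For each of them, delete from $\Gamma_0$ the open segment of length $6\ell$ that starts at $p^*$ and leads toward $q^*$. This leaves $N+1$ components. If $q^*$ lies in the segment deleted for another point, extend the link of $p$ to the nearer end of that segment. Each link now has length at most $5.5\,\ell$. Because the windows are disjoint, the ends of the link of $p$ are still on opposite sides of the segment deleted for $p$. So every link joins two different components.

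On each arc, at most two of the $N$ points $p^*$ lie in a component that contains an end of the arc. Any component without an end of an arc is a segment, and contains at most two such points, namely its own ends. By (1), the links therefore touch at least $(N-4\Delta/\ell)/2$ components. Hence some set of at least $(N-4\Delta/\ell)/4$ links forms a forest on the components.

Add these links, and restore as many deleted segments as are needed to obtain a tree. This is our third skeleton. Each added link takes the place of one segment and saves at least $\ell/2$. Thus $(N-4\Delta/\ell)\,\ell/8\le\Delta$, that is, $N\le12\Delta/\ell$.

In all three constructions, each point of $\Gamma_0$ is within distance $3\ell$ of a point that is kept. The radius is therefore at most $r+\ell+3\ell\le5\ell$, as required. Finally, $|Q|\le25\Delta/(\varepsilon\ell)+12\Delta/\ell\le27\Delta/(\varepsilon\ell)$, and (3) gives $|P_j|\le1400\Delta/(\varepsilon^2\ell)$. ∎

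**Theorem 2.6.** *In every metric, the sets $P_j$ of Figure 1 satisfy*

$$
\sum_j2^j|P_j|\le1400\,\varepsilon^{-2}\lceil\log(200/\varepsilon)\rceil\,M .
$$

*Proof.* Let $s=\lceil\log(200/\varepsilon)\rceil$, and consider the indices $j$ of one residue class modulo $s$ in increasing order. Start with the skeleton $T$, which has length $M$ and radius 0. Since $5\cdot2^j\le\varepsilon2^{j+s}/40$, the skeleton produced by Lemma 2.5 for one index satisfies its hypothesis for any later index of the class. The total decrease in length is at most $M$. Summing over the $s$ classes proves the theorem. ∎

We can now prove the main result.

**Theorem 2.7.** *Let $x\ge0$ be rational and let $0<\varepsilon\le1$.*

(i) *One can find in deterministic polynomial time an integral $z\ge0$ that dominates $x$ and satisfies*
$$c(z)\le(1+\varepsilon)c(x)+O(\varepsilon^{-3}\log(2/\varepsilon))\,M.$$

(ii) *Suppose that $x$ covers an integer-valued skew-supermodular function $f$ given by a separation oracle. Then one can find in deterministic polynomial time an integral $z\ge0$ that covers $f$ and satisfies*
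$$c(z)\le(1+\varepsilon)c(x)+O(\varepsilon^{-1}\log(2/\varepsilon))\,M.$$

*Proof.* For (i), use the general version with $f(S)=x(\delta(S))$ and put $a=4$. For (ii), use the uncrossing version and put $a=2$. By Lemmas 2.3 and 2.4 and Theorem 2.6, the output of a pass with parameter $\eta$ satisfies

$$
\varphi(x')\le M+O(\eta^{2-a})\sum_j2^{j+1}|P_j|=O(\eta^{-a}\log(1/\eta))\,M.\tag{4}
$$

Run passes with parameters $\eta_i=2^i\varepsilon/21$, for $i=0,1,\dots$, as long as $\eta_i\le1/10$. By Lemma 2.4, the first pass adds at most $\varepsilon c(x)$ to the cost. For $i\ge1$, the cost of the fractional part of the input to pass $i$ is bounded by (4) with $\eta=\eta_i/2$. So this pass adds $O(\eta_i^{1-a}\log(1/\eta_i))M$. These terms sum to $O(\varepsilon^{1-a}\log(2/\varepsilon))M$.

The last parameter exceeds $1/20$, so by (4) the final rounding adds $O(M)$. The running time is discussed next. ∎

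### 2.3. Implementing the Algorithm

There are $O(\log(2/\varepsilon))$ passes. Each has fewer than $n^2$ nonempty sets $E_j$, and apart from step 4(c) it needs only shortest-path computations.

In the general version, step 4(c) can be skipped when the parameter is below $1/n$, since the support of $w^j$ is then small enough already. Otherwise we call the algorithm of [9] with half the parameter, which leaves room to round its output up to polynomial precision.

In the uncrossing version, step 4(c) is carried out by the ellipsoid method. The constraint matrix has entries in $\{0,1\}$, so each call lengthens the common denominator of the current vector by a number of bits polynomial in $n$. For a proper function given by an evaluation oracle, separation reduces to checking the cuts of a Gomory–Hu tree [11].

## 3. Applications of the Algorithm

If $x(\delta(S))\ge k$ for all $\emptyset\ne S\subset V$, then Theorem 2.4 of [14], applied to the spanning tree problem, gives

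$$
M\le2c(x)/k.\tag{5}
$$

We combine (5) with Theorem 2.7, taking $\varepsilon=(\log(2k)/k)^{1/4}$ in part (i) and $\varepsilon=(\log(2k)/k)^{1/2}$ in part (ii).

**Corollary 3.1.** *Suppose that $f(S)\ge k\ge1$ for all $\emptyset\ne S\subset V$. Any solution of $(LP)$ can be rounded in polynomial time to a solution of $(IP)$ whose cost is larger by a factor of at most $1+O((\log(2k)/k)^{1/4})$. If $f$ is skew-supermodular and has a separation oracle, the factor is $1+O((\log(2k)/k)^{1/2})$.*

**Arbitrary requirements.** For general costs and a function without structure, the bounds known to us depend on $n$. Spanners give a ratio of $O(\log n)$ [22]. Karger's sampling theorem gives $1+O(\sqrt{\log n/k})$ for $k\ge\log n$ [18]. For unweighted graphs, Oveis Gharan and Sahami [24] showed that almost half of the edges of a dense graph can be deleted while half of every cut is kept. The recent preprint on the strong thin tree conjecture [23] concerns upper bounds on all cuts, and is not used here.

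There is also a form of our result that does not mention costs. Let $x$ have minimum cut at least $k\ge 1$, and let $\alpha$ be the first factor in Corollary 3.1. For every nonnegative cost vector, some integral $z$ on the support of $x$ dominates $x$ and costs at most $\alpha c(x)$. By the separating hyperplane theorem, there is then a random integral vector that always dominates $x$ and satisfies $\mathbb E[z_e]\le\alpha x_e$ for every edge $e$.

**Survivable network design.** Here each pair $u,v$ needs $r_{uv}$ edge-disjoint paths, which corresponds to the proper function $f(S)=\max\{r_{uv}:u\in S,\ v\notin S\}$. For $r\equiv k$, Pritchard [25] conjectured that a ratio of $1+O(1/k)$ is possible when parallel edges are allowed. Karlin, Klein, Oveis Gharan and Zhang [19] obtained $1+O(1/\sqrt k)$, and Hershkowitz, Klein and Zenklusen [16] proved the conjecture. Corollary 3.1 extends the bound of [19], up to a factor $\sqrt{\log(2k)}$ in the error term, to arbitrary requirements $r_{uv}\ge k$. Requirements that may be zero are treated in Section 4.1.

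**Robust single-commodity network design.** We are given scenarios $b^1,\dots,b^p\in\mathbb Z^V$ of supplies and demands, each summing to zero. We seek integral capacities of minimum cost under which each scenario can be routed. By the max-flow min-cut theorem, this is $(IP)$ with $f(S)=\max_i|b^i(S)|$. This function is in general not skew-supermodular, so Jain's theorem does not apply. However, $(LP)$ has a compact flow formulation. Theorem 2.7(i) therefore gives a solution of cost $(1+\varepsilon)Z+O(\varepsilon^{-3}\log(2/\varepsilon))M$ in polynomial time. This is a constant-factor approximation whenever every cut has nonzero net demand in some scenario.

## 4. Extensions

### 4.1. Proper functions that vanish on some cuts

If $f$ can be zero, a spanning tree may cost much more than $Z$. For proper $f$ we split the instance, at a small loss, into pieces to which (5) applies.

Let $f$ be proper with all nonzero values at least $k$. Suppose that $f(W)=0$. For $S\subseteq W$ we have

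$$f(S)=f(V-S)\le\max\{f(W-S),f(V-W)\}=f(W-S).$$

Exchanging $S$ and $W-S$ gives equality, so the restriction of $f$ to the subsets of $W$ is proper. Let $Z(W)$ be the value of $(LP)$ for this restriction on the complete graph on $W$, with $Z(\emptyset)=0$. For $U\subseteq W$, let $x[U]$ be the restriction of $x$ to the edges with both ends in $U$.

Minimal sets of small degree were used by Chekuri and Shepherd [8] to pack Steiner forests. The bound on the diameter in the next proof is modelled on the nice paths of Traub and Vygen [26].

**Lemma 4.1.** *Let $W\ne\emptyset$ and $f(W)=0$, let $x$ be a rational solution attaining $Z(W)$, and let $0<\gamma\le1/8$. Let $U\subseteq W$ be a minimal nonempty set with $x(\delta(U))<\gamma k$. Then $f(U)=f(W-U)=0$, and the following hold.*

(i) *The vector $x[U]/(1-\gamma/2)$ covers the restriction of $f$ to $U$.*

(ii) *A minimum spanning tree of $U$ costs at most $4c(x[U])/(\gamma k)$.*

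(iii) *$Z(W-U)\le Z(W)-(1-3\gamma)\,c(x[U])$.*

*Proof.* Write $d(S)=x(\delta(S))$. The set $U$ exists because $d(W)=0$. Since $f(U)\le d(U)<k$, we have $f(U)=0$, and hence $f(W-U)=0$.

For $\emptyset\ne R\subset U$, both $d(R)$ and $d(U-R)$ are at least $\max\{f(R),\gamma k\}$. Therefore

$$
x[U](\delta(R))=\tfrac12\big(d(R)+d(U-R)-d(U)\big)\ge\max\{f(R),\gamma k\}-\gamma k/2.\tag{6}
$$

This proves (i), and together with (5) it proves (ii).

For (iii) we first show that the diameter of $U$ is at most $3c(x[U])/k$. By complementary slackness and Lemma 2.2, there is a laminar family $\mathcal L$ of tight sets, with weights $\lambda_S>0$, such that

$$
c_e=\sum_{S\in\mathcal L\,:\,e\in\delta(S)}\lambda_S\qquad\text{whenever }x_e>0 .
$$

Tight sets with $f(S)=0$ contribute nothing, so we assume $f(S)\ge k$ for all $S\in\mathcal L$. Let $\mathcal L'$ consist of those $S\in\mathcal L$ with $\emptyset\ne S\cap U\ne U$, and put $\Lambda=\sum_{S\in\mathcal L'}\lambda_S$. Only these sets contribute to the costs of edges inside $U$.

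Let $S\in\mathcal L'$. We have $d(S-U)+d(U-S)\le d(S)+d(U)$, and $d(U-S)>d(U)$ by the minimality of $U$. So $f(S-U)\le d(S-U)<d(S)=f(S)$. Since $f$ is proper, it follows that $f(S\cap U)\ge f(S)\ge k$. By (6),

$$
c(x[U])\ge(1-\gamma/2)\,k\Lambda .\tag{7}
$$

We claim also that $S\cap U$ induces a connected subgraph of the support of $x$. Otherwise it splits into nonempty sets $R,R'$ with no support edge between them. We may assume $f(R)\ge f(S\cap U)\ge f(S)$. Then

$$
d(S\cap U)=d(R)+d(R')\ge f(S)+\gamma k>d(S)+d(U),
$$

which is impossible.

The set $U$ is connected as well, by (6). Working upward through the laminar family $\{S\cap U:S\in\mathcal L'\}$, we can therefore build a spanning tree of $U$, inside the support of $x$, that induces a subtree on each member. A path in this tree has at most two edges in each $\delta(S)$, so it costs at most $2\Lambda$. By (7), $2\Lambda\le3c(x[U])/k$, as claimed.

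Now delete the edges inside $U$, and move the ends in $U$ of all other edges to a single vertex $u\in U$. The resulting vector costs at most

$$
c(x)-c(x[U])+\gamma k\cdot3c(x[U])/k=Z(W)-(1-3\gamma)c(x[U]).
$$

This operation contracts $U$, so it does not reduce the edge-connectivity between any two vertices of $W-U$.

Mader's theorem [21] states that if a vertex has even degree and is incident to no bridge, then its edges can be split off in pairs without changing the edge-connectivity between any two other vertices. We apply it at $u$, after scaling all capacities to even integers, and then scale back. By the triangle inequality the cost does not increase. Let $x''$ be the resulting vector on $W-U$.

It remains to show that $x''$ covers $f$ on $W-U$. Let $S\subseteq W-U$ have $f(S)=t>0$. Take a Gomory–Hu tree for $x$ on $W$ and delete its edges of value less than $t$. The complement of each component is a disjoint union of sets $A$ with $f(A)\le d(A)<t$. So every component has $f$-value less than $t$, and $S$ is not a union of components. Hence some $a\in S$ and $b\in W-S$ have edge-connectivity at least $t$ in $x$. Since $a\notin U$ and $t\ge k>d(U)$, we have $b\notin U$. Thus $x''(\delta(S))\ge t$. ∎

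**Theorem 4.2.** *Let $f$ be a proper function, given by an evaluation oracle, whose nonzero values are at least $k\ge1$. A solution of $(IP)$ of cost at most $\big(1+O((\log(2k)/k)^{1/3})\big)Z$ can be found in deterministic polynomial time.*

*Proof.* Choose a rational $\gamma\le 1/8$ within a factor 2 of $\min\{1/8,(\log(2k)/k)^{1/3}\}$. Starting from $W=V$, solve $(LP)$ on $W$, find $U$ as in Lemma 4.1, and continue with $W-U$. The set $U$ can be found by minimum cut computations: to test whether a candidate is minimal, separate $a$ from $\{b\}\cup(W-U)$ for all distinct $a,b\in U$.

We obtain a partition $U_1,\dots,U_m$ of $V$ and vectors $x^i$ on the parts, where $x^i$ is the vector $x[U]$ of step $i$. By Lemma 4.1(iii), $\sum_ic(x^i)\le Z/(1-3\gamma)$.

Apply Theorem 2.7(ii) on $U_i$ to $x^i/(1-\gamma/2)$, with $\varepsilon=\gamma$. By Lemma 4.1(i) and (ii), the result $z^i$ covers $f$ on $U_i$ and satisfies

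$$
c(z^i)\le\Big(1+O\Big(\gamma+\frac{\log(2/\gamma)}{\gamma^2k}\Big)\Big)c(x^i).
$$

Since $f(S)\le\max_if(S\cap U_i)$ for every $S$, the sum of the $z^i$ covers $f$. The choice of $\gamma$ gives the stated cost. ∎

The assumption on the values of $f$ can be traded for an additive term.

**Theorem 4.3.** *Let $f$ be any proper function, given by an evaluation oracle. Let $F$ be the minimum cost of a forest that meets $\delta(S)$ whenever $f(S)>0$. For $0<\varepsilon\le1$, a solution of $(IP)$ of cost at most*

$$(1+\varepsilon)Z+O(\varepsilon^{-3}\log(2/\varepsilon))\,F$$

*can be found in deterministic polynomial time.*

*Proof.* Choose an integer $k=O(\varepsilon^{-3}\log(2/\varepsilon))$ for which the ratio in Theorem 4.2 is at most $1+\varepsilon$. Put $f'(S)=\max\{f(S),k\}$ if $f(S)>0$, and $f'(S)=0$ otherwise. Then $f'$ is proper. It is covered by an optimal solution of $(LP)$ together with $k$ copies of the forest. Theorem 4.2, applied to $f'$, gives a solution of cost at most $(1+\varepsilon)(Z+kF)$. ∎

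### 4.2. Limits for arbitrary functions

Without properness, the term $M$ in Theorem 2.7(i) cannot be dropped in exchange for a constant factor, even if we ask only to cover a 0-1 function. Let $G$ be a star with unit costs whose leaves represent the sets of a set cover instance. For each element, put $f(S)=1$ for the set $S$ of leaves that cover it. Then $(IP)$ is the set cover problem, and its integrality gap can be $\Omega(\log n)$.

Nor can the rate $O(1/k)$ of the uniform case hold for arbitrary functions. The reason is that sparse graphs have unusually small bisections, as shown by Alon [3]. We give a short proof by random hyperplanes.

**Proposition 4.4.** *For every integer $k\ge1$ there is an instance with $f\ge k$ on all cuts in which every solution of $(IP)$ costs at least $(1+1/(10\sqrt k))Z$.*

*Proof.* Take the complete graph with unit costs on $n$ vertices, where $n$ is large. Let $f(S)=\lfloor k|S|(n-|S|)/(n-1)\rfloor$. The vector with all entries $k/(n-1)$ shows that $Z\le kn/2$. Let $z$ be an integral solution with $m$ edges. We may assume $m\le1.1\,kn/2$.

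All degrees are at least $k$, and their total excess over $k$ is at most $kn/10$. Call a vertex *low* if its degree is at most $4k$. The other vertices have total degree at most $\frac43\cdot kn/10<m/2$. So at least half of the edges join two low vertices.

Let $N(i)$ be the set of low neighbors of $i$ if $i$ is low, and let $N(i)=\emptyset$ otherwise. With $e_i$ denoting the unit vectors of $\mathbb R^n$, put

$$v_i=e_i+(4k)^{-1/2}\sum_{j\in N(i)}e_j .$$

All inner products of these vectors are nonnegative, and all but $O(nk^2)$ pairs are orthogonal. For adjacent low vertices, the angle has cosine at least $1/(2\sqrt k)$.

Let $S$ be the set of vertices whose vectors lie on one side of a uniformly random hyperplane through the origin. Two vectors at angle $\theta$ are separated with probability $\theta/\pi$. Hence

$$
\frac{kn}{4}-O(k^3)\le\mathbb E[f(S)]\le\mathbb E[z(\delta(S))]\le\frac m2\Big(1-\frac1{2\pi\sqrt k}\Big),
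$$

and the claim follows for large $n$. ∎

## 5. Concluding Remarks

Our exponents are probably not optimal. For arbitrary functions that are at least $k$ on all cuts, the worst integrality gap lies between $1+\Omega(k^{-1/2})$ and $1+O((\log(2k)/k)^{1/4})$. For proper functions, we do not know whether the factor $1+\varepsilon$ in Theorem 4.3 is needed. A bound of $Z+O(F)$ would extend the result of [16] to all proper functions.

The factor of 2 has recently been beaten for the Steiner forest problem [2, 15], where all requirements are 0 or 1. Theorem 4.3 beats it for every proper function for which $Z$ exceeds a sufficiently large constant multiple of $F$. Our method says nothing new about the instances in between. It also does not apply when each edge can be bought only once, since it reroutes capacity along shortest paths.
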